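# On the Worst-Case Cost of Mixed Resolvents and Three-Point Means in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resolvent of the simplest mixed equilibrium problem in a Hadamard space is the Fréchet mean of three points. We determine its worst-case cost for algorithms that start from the data and see the space only along the geodesics they trace. A Halpern-type splitting reaches relative accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ geodesic combinations in every Hadamard space. We prove that this order is optimal. For geodesic combinations, the lower bound holds on smooth Hadamard manifolds of dimension three, even with unlimited parallelism. For sequential randomized algorithms that may also use exponential maps, logarithms, parallel transport and curvature, it holds in dimension four. The manifolds depend on $\varepsilon$. Finally, consider dimension four, data of diameter $D$, curvature at least $-\zeta^2/D^2$, and order $\varepsilon^{-8}$ parallel exponential maps per round. We show that the optimal number of rounds is then $\min\{\varepsilon^{-2},\zeta^{2/3}\}$ up to logarithmic factors.

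## 1. Introduction

Let $C$ be a nonempty closed convex subset of a Hadamard space $X$, let $F:C\times C\to\mathbb R$ be a monotone bifunction, and let $\Psi:C\to\mathbb R$ be convex. The mixed equilibrium problem (MEP) is to

$$\text{find } x^*\in C \text{ such that } F(x^*,y)+\Psi(y)-\Psi(x^*)\ge 0\quad \forall y\in C. \tag{1}$$

Building on the work of Kumam and Chaipunya [1], Izuchukwu et al. [2] attached a resolvent $J^\Psi_{\lambda F}$ to (1). They studied the corresponding proximal point algorithm (PPA) and a Halpern-type variant. Both methods evaluate this resolvent at every step, so their cost depends on the cost of one evaluation.

The simplest case is

$$F(z,y)=\tfrac12 d^2(a_2,y)-\tfrac12 d^2(a_2,z),\qquad \Psi(y)=\tfrac12 d^2(a_3,y). \tag{2}$$

The separate resolvents of $F$ and $\Psi$ are then single steps along geodesics. The mixed resolvent at a point $a_1$, with $\lambda=1$, is the Fréchet (or Karcher) mean

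$$m=\operatorname*{argmin}_{y\in X}\ \sum_{i=1}^3 d^2(a_i,y). \tag{3}$$

Computing means is one of the main applications of optimization in Hadamard spaces [3]. It is also a subroutine of other methods. For example, the curvature-independent algorithms of Criscitiello and Kim [4] for sums of horospherically convex functions assume an oracle for weighted means.

In a Hilbert space, two convex combinations give $m$ exactly. In a general Hadamard space, the basic estimate is the following case of Sturm's law of large numbers. Throughout, $D=\max_{i,j}d(a_i,a_j)$.

**Theorem 1** (see [5], Theorem 4.7 and its proof). *Let $Y_1,Y_2,\dots$ be independent and uniformly distributed on $\{a_1,a_2,a_3\}$. Put $s_1=Y_1$ and $s_{n+1}=\frac n{n+1}s_n\oplus\frac1{n+1}Y_{n+1}$. Then $\mathbb E\,d^2(s_n,m)\le D^2/n$.*

Lim and Pálfia [6] obtained a deterministic version. These methods use order $\varepsilon^{-2}$ steps to guarantee error $\varepsilon D$. On a manifold with curvature in $[-\zeta^2/D^2,0]$, where $\zeta\ge 2$, gradient descent needs only $O(\zeta\log(1/\varepsilon))$ steps (see [7]). It is natural to ask whether extrapolation, reflections, momentum or Newton steps can improve on Theorem 1 without a curvature bound.

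The known lower bounds for geodesically convex optimization [8–11] do not settle this. They hide an adversarial function in a known space, whereas the function in (3) is explicit. It is also known that the convex hull of three points can fail to be closed [12] or precompact [13], but these facts do not bound the cost of reaching the mean.

We show that no such improvement is possible in the worst case.

* For every $N$, there are three points in a three-dimensional Hadamard manifold such that every point obtained by $N$ rounds of geodesic combinations is at distance at least $cD/\sqrt N$ from the mean (Theorem 3).
* On suitable four-dimensional Hadamard manifolds, the same bound holds with probability at least $3/4$ for every randomized algorithm that may also shoot one geodesic ray per round and read the metric exactly along all traced geodesics (Theorem 4 and Corollary 2).
* Under a curvature bound, the number of rounds must grow polynomially in $\zeta$ until it reaches order $\varepsilon^{-2}$. In dimension four, with order $\varepsilon^{-8}$ rays per round, the sharp exponent is $2/3$ (Theorem 5).

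The hard manifolds depend on $N$, as they must, since gradient descent converges linearly on each fixed instance. Our bounds do not concern methods that use a global description of a particular space.

Two ideas come from earlier work. Hamilton and Moitra [8] used the divergence of geodesics to obstruct acceleration under noise. Criscitiello and Boumal [9] replaced the noise by small smooth perturbations of the objective. Here the objective is fixed and the perturbations are placed in the metric. The main new ingredient is a Lipschitz function that is almost quasiconvex along geodesics but is much larger at the mean than at the data.

Section 2 contains preliminaries and the model of computation. Section 3 proves an upper bound for mixed resolvents. Sections 4 and 5 prove the two lower bounds, and Section 6 treats the dependence on curvature.

## 2. Preliminaries

The letters $A$ and $c$ denote positive absolute constants whose values may change from line to line.

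### 2.1. Means and Resolvents

We refer to [5, 14] for the standard facts about Hadamard spaces. We write $(1-\alpha)x\oplus\alpha y$ for the point of $[x,y]$ at distance $\alpha\,d(x,y)$ from $x$, and call it a *geodesic combination*. For all $z$,

$$d^2((1-\alpha)x\oplus\alpha y,z)\le(1-\alpha)d^2(x,z)+\alpha d^2(y,z)-\alpha(1-\alpha)d^2(x,y). \tag{4}$$

The mean $m$ exists and is unique. It lies in the closed convex hull of the data, which has diameter $D$. The function $\Phi=\frac16\sum_i d^2(a_i,\cdot)$ satisfies

$$\Phi(y)-\Phi(m)\ge\tfrac12 d^2(y,m). \tag{5}$$

**Definition 1** (see [2]). Let $F$ be monotone, that is, $F(x,y)+F(y,x)\le0$. The resolvent $J^\Psi_{\lambda F}x$ is the point $z\in C$ such that

$$d^2(z,y)\le d^2(x,y)-d^2(x,z)+2\lambda\,[F(z,y)+\Psi(y)-\Psi(z)]\quad\forall y\in C. \tag{6}$$

By monotonicity there is at most one such point. We write $J_{\lambda F}$ when $\Psi=0$ and $J^\Psi_\lambda$ when $F=0$.

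For (2), with $C$ containing the data, (5) gives $J^\Psi_F a_1=m$. Likewise, by strong convexity,

$$J_{\lambda F}x=\tfrac1{1+\lambda}x\oplus\tfrac\lambda{1+\lambda}a_2,\qquad J^\Psi_\lambda x=\tfrac1{1+\lambda}x\oplus\tfrac\lambda{1+\lambda}a_3 .$$

**Lemma 1.** *If an isometry permutes $a_1,a_2,a_3$ cyclically, then $m$ is the fixed point of that isometry nearest to $a_1$.*

*Proof.* By uniqueness, $m$ is fixed. At a fixed point, the three distances in (3) are equal. ∎

### 2.2. Notion of a Geodesic Algorithm

**Definition 2.** Put $\mathrm{conv}_0=\{a_1,a_2,a_3\}$. Let $\mathrm{conv}_{j+1}$ be the union of all geodesic segments with endpoints in $\mathrm{conv}_j$.

On a manifold one can do much more than form geodesic combinations. We identify a $\nu$-dimensional Hadamard manifold with $\mathbb R^\nu$, equipped with a complete smooth metric $g$ of nonpositive sectional curvature.

**Definition 3.** A *geodesic algorithm with $p$ rays per round* is given $V_0=\{a_1,a_2,a_3\}$ and the germ of $g$ at these points. In round $j$, it selects at most $p$ tangent vectors based at points of $V_{j-1}$. It then receives

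1. the entire geodesic rays with these initial vectors;
2. the geodesic segments between all pairs of points of $V_{j-1}$;
3. the germ of $g$ along the union $V_j$ of these rays and segments.

After $N$ rounds, it outputs a point of $V_N$. Its choices may be arbitrary functions of the information received, and may depend measurably on a random seed.

*Remark 1.* With $p=1$, one round supplies an exact exponential map, logarithm, distance, parallel transport, curvature tensor, or any derivative of a squared distance at points already visited. Computation in tangent spaces is free. The model therefore includes gradient, accelerated, Newton and quasi-Newton methods based on the exponential map, as well as Douglas–Rachford methods, provided they start from the data.

### 2.3. Twisted Products

The next lemma records standard formulas, which extend those for the warped products of Bishop and O'Neill [15].

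**Lemma 2.** *Let $(Y,h)$ be a Riemannian manifold of dimension at least two, and let $f:\mathbb R\times Y\to(0,\infty)$ be smooth. Equip $\mathbb R\times Y$ with $ds^2+f^2h$, and put $q=f_s/f$. Gradients and Hessians below are taken in $(Y,h)$.*

*(i) Along a unit-speed geodesic $(s,y)$, we have $s''=q(1-s'^2)$. The curve $y$ is either constant or regular. In the latter case, its geodesic curvature in $(Y,h)$ is at most $|\nabla\log f|$, and in terms of its arclength $u$,*

$$s_{uu}=f^2q+2q\,s_u^2+\langle\nabla\log f,y_u\rangle\,s_u. \tag{7}$$

*(ii) Fix a point. For orthonormal vectors $e_1,e_2$ tangent to the slice $\{s\}\times Y$, let $K_s$ and $K_h$ be the curvatures of their span for $f^2h$ and $h$. Put $k_1=q^2-K_s$ and $k_2=f_{ss}/f$. Then*

$$|f^2K_s-K_h|\le 2|\mathrm{Hess}\log f|+|\nabla\log f|^2. \tag{8}$$

*Suppose that $k_1,k_2\ge0$ and $(e_2q)^2\le k_1k_2/4$ for all such pairs. Then every sectional curvature $K$ at the point satisfies, for some such pair,*

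$$-\tfrac32\max\{k_1,k_2\}\le K\le-\tfrac12\min\{k_1,k_2\}.$$

*Proof.* (i) The geodesic equations are $s''=ff_s|y'|^2$ and

$$\nabla_{y'}y'=-2\big(qs'+\langle\nabla\log f,y'\rangle\big)y'+|y'|^2\nabla\log f .$$

If $y'$ vanishes once, it vanishes identically. Otherwise, the normal component of the second equation gives the curvature bound. Its tangential component, together with the first equation, gives (7).

(ii) Inequality (8) follows from the formula for a conformal change of metric. Every plane is spanned by $e_1$ and $e_2\cos\vartheta+\partial_s\sin\vartheta$ for a suitable pair and angle. The slices have shape operator $q\,\mathrm{Id}$, so the Gauss, Codazzi and Riccati equations give

$$K=-k_1\cos^2\vartheta-k_2\sin^2\vartheta\pm2(e_2q)\sin\vartheta\cos\vartheta .$$

The last term has absolute value at most $\frac12(k_1\cos^2\vartheta+k_2\sin^2\vartheta)$. ∎

## 3. Convergence of a Halpern-Type Splitting

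We first evaluate a mixed resolvent from the two separate resolvents. The proof adapts the argument used for inductive means in [5, 6]. For $u\in C$ and $\lambda>0$, put $\lambda_n=\lambda/n$, $x_1=u$, and

$$y_n=J_{\lambda_nF}x_n,\qquad v_n=J^\Psi_{\lambda_n}y_n,\qquad x_{n+1}=\tfrac1{n+1}u\oplus\tfrac n{n+1}v_n. \tag{9}$$

**Theorem 2.** *Let $F$ be monotone and $\Psi$ convex. Suppose that $z=J^\Psi_{\lambda F}u$ and the resolvents in (9) exist, and that $F(z,\cdot)$ is $L$-Lipschitz. Then*

$$d^2(x_n,z)\le\frac{d^2(u,z)+\lambda^2L^2}{n}\qquad\forall n\ge1 .$$

*Proof.* By (6) and monotonicity,

$$d^2(y_n,z)\le d^2(x_n,z)-2\lambda_nF(z,y_n),$$
$$d^2(v_n,z)\le d^2(y_n,z)-d^2(y_n,v_n)+2\lambda_n[\Psi(z)-\Psi(v_n)].$$

We have $F(z,y_n)\ge F(z,v_n)-L\,d(y_n,v_n)$, and $2\lambda_nLs-s^2\le\lambda_n^2L^2$ for all real $s$. Hence

$$d^2(v_n,z)\le d^2(x_n,z)-2\lambda_n[F(z,v_n)+\Psi(v_n)-\Psi(z)]+\lambda_n^2L^2 .$$

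Multiply by $n$ and apply (6) for $z$ with $y=v_n$. This gives

$$(n+1)d^2(v_n,z)-d^2(u,v_n)\le n\,d^2(x_n,z)-d^2(u,z)+\lambda^2L^2/n .$$

Now (4) yields

$$\begin{aligned}(n+1)^2d^2(x_{n+1},z)&\le(n+1)d^2(u,z)+n\big[(n+1)d^2(v_n,z)-d^2(u,v_n)\big]\\&\le n^2d^2(x_n,z)+d^2(u,z)+\lambda^2L^2 .\end{aligned}$$

The result follows by induction. ∎

Apply this to (2) on the closed convex hull of the data, with $u=a_1$, $\lambda=1$ and $L=D$. Each iteration uses three geodesic combinations, so we obtain the following.

**Corollary 1.** *In every Hadamard space, at most $N$ geodesic combinations produce a point within $D\sqrt{6/N}$ of $m$.*

## 4. Lower Bound for Geodesic Combinations

We start from a very large equilateral triangle in a horizontal slice of $\mathbb R\times\mathbb H^2$. Over a small disc at its center, we make horizontal lengths decrease slowly with the height. This lifts the mean by a large amount. A single geodesic, however, can gain very little height.

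### 4.1. Construction of the Manifold

Let $\mathbb H^2$ have curvature $-1$, and fix $o\in\mathbb H^2$. Let $\Delta_\infty$ be an ideal triangle with center $o$, and let $Z$ be the closed disc of radius $1/4$ about $o$. The inradius of $\Delta_\infty$ is $\frac12\log3>\frac14$, so its sides miss $Z$.

**Lemma 3.** *There are constants $\ell,k_0>0$ with the following property. If $\sigma:[-\ell,\ell]\to\mathbb H^2$ is a smooth unit-speed curve with $\sigma(0)\in Z$ and geodesic curvature at most $k_0$, then $\sigma$ contains a point at distance at least $1$ from $\Delta_\infty$.*

*Proof.* Otherwise, take counterexamples with $\ell\to\infty$ and $k_0\to0$. A subsequence converges locally uniformly to a complete geodesic that meets $Z$ and stays within distance $1$ of $\Delta_\infty$. Both ideal endpoints of this geodesic are vertices of $\Delta_\infty$. It is therefore a side, which is impossible. ∎

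Fix a radial function $\chi:\mathbb H^2\to[0,1]$ that is the square of a smooth function, is supported in $Z$, and equals $1$ within distance $1/8$ of $o$. Then $|\nabla\chi|^2\le A\chi$. Fix also a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$, and put

$$\omega(x)=\int_x^\infty(y-x)\psi(y)e^{-y}\,dy .$$

Then $\omega=0$ on $[-1,\infty)$. Each of $\omega,-\omega',\omega''$ lies between $0$ and $e^{-x}$, and $e^{-x}\le A(1+\omega(x))$.

Let $\rho>0$ be a small constant and $T$ a large parameter. Put

$$\mu=T^{-5},\qquad w(t)=1+\mu t^2+\omega(t/T),\qquad f(t,\sigma)=w(t)+\rho e^{-t/T}\chi(\sigma).$$

Let $B$ be $\mathbb R\times\mathbb H^2$ with the metric

$$g_B=dt^2+f^2g_{\mathbb H^2}. \tag{10}$$

Since $f\ge1$, this metric is complete and both coordinate projections are $1$-Lipschitz.

**Lemma 4.** *If $\rho$ is a sufficiently small absolute constant and $T\ge2$, then:*

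*(i) $|f_t/f|\le A/T$ and $|\nabla\log f|\le k_0$ everywhere, the gradient being taken in $\mathbb H^2$;*

*(ii) the sectional curvatures of $B$ lie in $[-A,0]$, and they are at most $-\mu/2$ where $|t|\le T$.*

*Proof.* In this proof, $A$ does not depend on $\rho\le 1$. Write $f=w(1+v\chi)$ with $v=\rho e^{-t/T}/w$. The properties of $\omega$ give

$$v\le A\rho,\qquad |w'|/w\le A/T,\qquad 2\mu\le w''\le Aw,\qquad |v'|\le Av/T .$$

Hence $|\nabla\log f|+|\mathrm{Hess}\log f|\le A\rho$. Moreover,

$$q=\frac{f_t}f=\frac{w'}w+\frac{v'\chi}{1+v\chi}.$$

This proves (i) for small $\rho$.

In the notation of Lemma 2, we have $k_1,k_2\le A$. For small $\rho$, (8) and direct differentiation give

$$k_1\ge\frac1{2f^2},\qquad k_2\ge\frac{2\mu}f+\frac{v\chi}{2T^2}.$$

Therefore

$$(e_2q)^2\le\frac{v'^2|\nabla\chi|^2}{f^2}\le\frac{Av^2\chi}{T^2f^2}\le A\rho\,k_1k_2\le\frac{k_1k_2}4 .$$

Where $|t|\le T$ we have $f\le2$, so $k_1\ge1/8$ and $k_2\ge\mu$. Lemma 2(ii) now gives (ii). ∎

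From now on $\rho$ is fixed, and $T\ge T_0$ for a sufficiently large absolute constant $T_0$. Put

$$R=10^4T^2/\rho .$$

Let $\sigma_1,\sigma_2,\sigma_3$ be the points at distance $R$ from $o$ on the rays toward the vertices of $\Delta_\infty$. They span a triangle $\Delta\subset\Delta_\infty$ whose interior contains $Z$. The data points are $a_i=(0,\sigma_i)$, and $D\le3R$. Define

$$P(t,\sigma)=|t|+\mathrm{dist}_{\mathbb H^2}(\sigma,\Delta). \tag{11}$$

This function is $2$-Lipschitz on $B$ and vanishes at the data. The set $\{P\le T\}$ has diameter at most $AT^2$.

### 4.2. Fundamental Properties of the Manifold

**Lemma 5.** *There is an absolute constant $A_0$ such that, for all $x,y\in B$,*

$$\max_{[x,y]}P\le\max\{P(x),P(y)\}+A_0/T .$$

*Proof.* Write the segment as $(t,\sigma)$. If $\sigma$ is constant, then $P$ is convex along the segment. Otherwise, parametrize the segment by the arclength $u$ of $\sigma$.

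On an interval where $\sigma\notin Z$, Lemma 2(i) shows that $\sigma$ is a geodesic and that

$$t_{uu}=w'(t)\,\big(w+2t_u^2/w\big).$$

Since $w'(t)$ has the sign of $t$, the function $|t|$ is convex in $u$ on this interval. The same is then true of $P$. Hence the maximum of $P$ is attained at an endpoint of the segment or at a point with $\sigma\in Z$.

We may therefore assume that the maximum is positive and is attained at an interior parameter $u=0$ with $\sigma(0)\in Z$. Near $u=0$ we have $P=|t|$. Thus $t_u(0)=0$, and (7) gives $t\,f_t\le0$ at this point. Since $f_t<0$ for $t<0$, it follows that $t(0)>0$ and $f_t\le0$ there. Consequently

$$2\mu\,t(0)\le(\rho/T)e^{-t(0)/T},$$

which implies $\mu\,t(0)^2\le1$. In particular, $f\le A$ on the slab $|t-t(0)|\le\ell$.

As long as $|u|\le\ell$ and $|t_u|\le1$, equation (7) and Lemma 4(i) give $|t_{uu}|\le A/T+A|t_u|$. By Gronwall's inequality, $|t_u|\le A/T<1$ on this range. Hence, for an absolute constant $A_0$,

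$$|t(u)-t(0)|\le A_0/T\quad\text{at every point of the segment with }|u|\le\ell. \tag{12}$$

Suppose that the parameter interval contains $[-\ell,\ell]$. By Lemmas 2(i) and 4(i), the curve $\sigma$ has geodesic curvature at most $k_0$. Lemma 3 and (12) then give a point at which

$$P\ge t(0)-A_0/T+1>t(0),$$

contradicting maximality. So one endpoint has $|u|\le\ell$. By (12), $P\ge t(0)-A_0/T$ at that endpoint. ∎

**Lemma 6.** *In $B$, we have $d(a_1,(t,o))\ge R+\rho/120$ for all $t\le T$, whereas $d(a_1,(6T,o))\le R+\rho/200$.*

*Proof.* Let $t\le T$, and consider the unit-speed geodesic from $a_1$ to $(t,o)$, of length $L\ge R$. Its projection to $\mathbb H^2$ satisfies $|\sigma'|\le1/f\le1$. During the last $1/8$ unit of time, we have $\chi=1$ and the height is at most $2T$, so $f\ge1+\rho e^{-2}$. Therefore

$$L-R\ge\int_0^L(1-|\sigma'|)\ge\frac18\cdot\frac{\rho e^{-2}}2>\frac\rho{120}.$$

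For the second bound, move radially from $\sigma_1$ to $o$. Raise the height linearly from $0$ to $6T$ until $Z$ is reached, and keep it constant afterwards. Since $\sqrt{f^2+t_u^2}\le f+t_u^2/2$, this path has length at most

$$R+36\mu T^2R+\frac{\rho e^{-6}}4+\frac{18T^2}{R-1/4}.$$

The second term is $O(1/T)$, and the last two add up to less than $0.003\rho$. ∎

**Theorem 3.** *For every $N\ge1$, there are a three-dimensional Hadamard manifold and three distinct points in it such that*

$$\mathrm{dist}(m,\mathrm{conv}_N)\ge cD/\sqrt N .$$

*Proof.* Take $B$ with $T=\max\{T_0,\sqrt{2A_0N}\}$. The rotation of $\mathbb H^2$ about $o$ through $2\pi/3$ induces an isometry of $B$. It permutes the data cyclically, and its fixed set is $\mathbb R\times\{o\}$. By Lemmas 1 and 6, the mean has height greater than $T$.

By Lemma 5 and induction, $|t|\le P\le NA_0/T\le T/2$ on $\mathrm{conv}_N$. So the distance in question is at least $T/2$. Since $D\le AT^2$ and $T\le A\sqrt N$, the result follows. ∎

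*Remark 2.* Dimension three is the least possible. On a Hadamard surface, $\mathrm{conv}_2$ is the filled triangle, and this contains $m$.

## 5. Lower Bound for Geodesic Algorithms

In $B$, a vertical ray gains height quickly. To prevent this, we add a fourth coordinate in which geodesics are very unstable. We also place thin shells with random signs along the level sets of $P$. A ray that meets an unexplored shell is deflected with probability at least $1/2$, while segments between visited points still gain almost nothing.

### 5.1. Construction of the Manifolds

Put $\delta=(A_0+1)/T$. Let $E$ be the average of $\mathrm{dist}(\cdot,\Delta)$ against a standard smooth radial kernel of radius $\delta/4$ on $\mathbb H^2$, and set

$$Q(t,\sigma)=\sqrt{t^2+\delta^2/16}+E(\sigma).$$

The function $Q$ is smooth and invariant under the rotation through $2\pi/3$. It satisfies $Q\ge|t|$ and $|Q-P|\le\delta/2$. It is $\Lambda$-Lipschitz on $B$ for an absolute constant $\Lambda$. On $\{|t|\le T\}$ we also have $|\mathrm{Hess}\,Q|\le A/\delta$, because the connections of $g_B$ and of the product metric differ there by a bounded tensor.

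Fix a smooth $\beta:\mathbb R\to[0,1]$ with compact support in $(0,3)$ and with $\beta=1$ on $[1,2]$. Put

$$n=\Big\lfloor\frac T{12\delta}\Big\rfloor-1,\qquad\eta=T^{-8},\qquad\kappa=\frac{2\Lambda}\delta\log\coth\frac\eta2 .$$

Then $n\ge cT^2$, and $\kappa$ is of order $T\log T$. For a sign vector $\theta\in\{-1,1\}^n$, define on $B$ the function

$$S=\eta\sum_{i=1}^n\theta_i\,\beta(Q/\delta-6i).$$

The summands have disjoint supports, all contained in $\{P\le T\}$. Hence

$$|S|\le\eta,\qquad|\nabla S|\le AT^{-7},\qquad|\mathrm{Hess}\,S|\le AT^{-6}. \tag{13}$$

Let $M_\theta$ be $\mathbb R\times B$, with points $(r,b)$ and metric

$$g_\theta=dr^2+W^2g_B,\qquad W=\cosh(\kappa r+S(b)). \tag{14}$$

The data points are $(0,a_i)$, again denoted by $a_i$. We regard $t$, $P$ and $Q$ as functions on $M_\theta$. Define

$$\Omega_k=\{Q\le6k\delta\}\ \text{ for }1\le k\le n+1,\qquad \Omega_k=\mathbb R\times B\ \text{ for }k>n+1 .$$

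These sets do not depend on $\theta$. The data lie in $\Omega_1$, and on $\Omega_{n+1}$ we have $|t|\le T/2$ and $P\le T$. On a neighborhood of $\Omega_k$, the metric depends only on the signs $\theta_i$ with $i<k$.

**Lemma 7.** *Each $M_\theta$ is a Hadamard manifold with sectional curvatures in $[-2\kappa^2,0]$. Moreover, $D\le3R$, and the mean satisfies $t(m)>T$.*

*Proof.* The metric is complete because $W\ge1$. We apply Lemma 2(ii), with

$$q=\kappa\tanh(\kappa r+S),\qquad k_2=\kappa^2,\qquad |e_2q|\le\kappa|\nabla S|/W .$$

Outside the support of $S$, we have $e_2q=0$ and $k_1\ge0$. On the support, we use $|\nabla\log W|\le|\nabla S|$ and $|\mathrm{Hess}\log W|\le|\mathrm{Hess}\,S|+|\nabla S|^2$. By (8), (13) and Lemma 4(ii),

$$k_1\ge\frac{\mu/2-AT^{-6}}{W^2}\ge\frac\mu{4W^2},\qquad(e_2q)^2\le\frac{A\kappa^2T^{-14}}{W^2}\le\frac{k_1k_2}4 .$$

Also $k_1\le\kappa^2+A$ everywhere. This proves the curvature bounds.

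The rotation through $2\pi/3$ is an isometry of $M_\theta$ with fixed set $\{\sigma=o\}$. The projection to $B$ is $1$-Lipschitz. By Lemma 6, every fixed point with $t\le T$ is therefore at distance at least $R+\rho/120$ from $a_1$.

On the slice $r=0$ we have $W\le\cosh\eta$. So the fixed point $(0,6T,o)$ is within

$$(R+\rho/200)\cosh\eta<R+\rho/120$$

of each $a_i$. This gives $D\le3R$, and Lemma 1 gives $t(m)>T$. ∎

### 5.2. Behavior of Segments and Rays

**Lemma 8.** *If $x,y\in\Omega_{n+1}$, then in $M_\theta$,*

$$\max_{[x,y]}Q\le\max\{Q(x),Q(y)\}+2\delta .$$

*Proof.* We may assume that the projection $b$ of the segment to $B$ is not constant. Parametrize it by its arclength $u\in[0,L]$. By Lemma 2(i) and (13), its geodesic curvature is at most $\bar k=AT^{-7}$, and it vanishes outside $\{P\le T\}$. That set contains both endpoints of $b$ and has diameter at most $AT^2$.

By Hessian comparison, the function $h(u)=\frac12d_B^2(b(0),b(u))$ satisfies

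$$h''\ge1-AT^2\bar k\ge\tfrac12 .$$

Since $h(0)=h'(0)=0$, we get $L^2/4\le h(L)$. Thus $L\le AT^2$.

Let $\Gamma$ be the geodesic segment of $B$ from $b(0)$ to $b(L)$. The distance to $\Gamma$ is convex and $1$-Lipschitz. Comparing $b$ to second order with its tangent geodesics, we see that

$$u\mapsto\mathrm{dist}(b(u),\Gamma)+\bar ku^2/2$$

is convex. Hence $\mathrm{dist}(b(u),\Gamma)\le\bar kL^2/8\le AT^{-3}$. By Lemma 5,

$$P(b(u))\le\max\{P(x),P(y)\}+A_0/T+AT^{-3}\le\max\{P(x),P(y)\}+\delta .$$

It remains to use $|Q-P|\le\delta/2$. ∎

Let $(r(\tau),b(\tau))$ be a unit-speed geodesic with $b$ not constant. Then $|r'|<1$ at all times, so

$$U=\kappa r+\operatorname{artanh}r'$$

is finite at all times.

**Lemma 9.** *Let $2\le i\le n$, and let such a geodesic ray start in $\Omega_{i-1}$. Suppose that it first reaches the level $Q=6i\delta$ at time $\tau_i$, and that $\theta_iU(\tau_i)\ge0$. Then it never reaches the level $Q=6(i+1)\delta$.*

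*Proof.* Put $\alpha=\operatorname{artanh}r'$. By Lemma 2(i), $\alpha'=\kappa\tanh(\kappa r+S)$. Hence

$$U'=\kappa\big(\tanh\alpha+\tanh(\kappa r+S)\big)=\frac{\kappa\sinh(U+S)}{W\cosh\alpha}.$$

The speed of $b$ in $B$ is $1/(W\cosh\alpha)$. In terms of the arclength $u$ of $b$, we therefore have

$$\frac{dU}{du}=\kappa\sinh(U+S). \tag{15}$$

Suppose that the next level is first reached at a finite time $\tau_{i+1}$. For $\tau\in[\tau_i,\tau_{i+1}]$, apply Lemma 8 to the part of the ray over $[0,\tau]$. This part starts with $Q\le(6i-6)\delta$ and attains the value $6i\delta$. Hence $Q\ge(6i-2)\delta$ at time $\tau$. So only the $i$th summand of $S$ can be nonzero on $[\tau_i,\tau_{i+1}]$, and $\theta_iS\ge0$ there. By (15), $\theta_iU$ remains nonnegative on this interval.

On some subinterval, $Q$ passes from $(6i+1)\delta$ to $(6i+2)\delta$ while staying between these values. The corresponding arc of $b$ has length at least $\delta/\Lambda$, and $\theta_iS=\eta$ along it. Thus $Y=\theta_iU+\eta$ satisfies $Y\ge\eta$ and $dY/du=\kappa\sinh Y$ on this arc. Such a solution becomes infinite within length

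$$\frac1\kappa\int_\eta^\infty\frac{dY}{\sinh Y}=\frac1\kappa\log\coth\frac\eta2=\frac\delta{2\Lambda}.$$

This contradicts the finiteness of $U$. ∎

### 5.3. The Main Theorem

**Theorem 4.** *For every $T\ge T_0$, there is a finite family of four-dimensional Hadamard manifolds, each with three distinct data points, having the following properties.*

*(i) The sectional curvatures lie in $[-AT^2\log^2T,\,0]$, and $D\le AT^2$.*

*(ii) Let a randomized geodesic algorithm use $N$ rounds and $p\ge1$ rays per round, where $N\log(2p)\le cT^2$. Then, on some member of the family,*

$$\mathbb P\big(\mathrm{dist}(m,V_N)\ge T/2\big)\ge3/4 .$$

*Proof.* We take the manifolds $M_\theta$. Part (i) follows from Lemma 7.

For (ii), fix the seed of the algorithm and choose $\theta$ uniformly at random. Put $I_0=1$. For $j\ge1$, let $I_j$ be the least integer $k\ge I_{j-1}+2$ such that $V_j\subset\Omega_k$.

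Suppose that $I_j=k$ for a sign vector $\theta$, and let $\theta'$ agree with $\theta$ in all entries of index less than $k$. The two metrics coincide near $\Omega_k$. All curves returned for $\theta$ in the first $j$ rounds lie in $\Omega_k$, so they are also geodesics for $\theta'$. In a Hadamard manifold, a geodesic is determined by its endpoints or by its initial vector. By induction on the rounds, the two runs therefore agree through round $j$.

Thus the event $I_j=k$, and on this event the vectors selected in round $j+1$, depend only on the signs of index less than $k$. Condition on this event and on those signs. The remaining signs are independent and uniform.

By Lemma 8, the segments returned in round $j+1$ lie in $\Omega_{k+1}$. We claim that, for every integer $h\ge1$, each selected ray leaves $\Omega_{k+1+h}$ with conditional probability at most $2^{-h}$. This is clear if $k+h>n$, or if the ray has constant projection to $B$.

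Otherwise, Lemma 9 shows that leaving $\Omega_{k+1+h}$ requires

$$\tau_i<\infty\quad\text{and}\quad\theta_iU(\tau_i)<0\qquad\text{for }i=k+1,\dots,k+h .$$

Up to time $\tau_i$ the ray stays in $\Omega_i$. So the event $\tau_i<\infty$ and the value $U(\tau_i)$ depend only on the signs of index less than $i$. Given those signs, the $i$th requirement has probability at most $1/2$. This proves the claim.

A union bound over the rays gives $\mathbb P(I_{j+1}-I_j>1+h)\le p\,2^{-h}$. Hence

$$\mathbb E(I_{j+1}-I_j)\le2+\sum_{h\ge1}\min\{1,p\,2^{-h}\}\le4+\log_2p .$$

By Markov's inequality,

$$\mathbb P(I_N>n+1)\le\frac{N(4+\log_2p)}n\le\frac14,$$

provided that the constant $c$ in (ii) is small enough.

If $I_N\le n+1$, then $t\le T/2$ on $V_N$, while $t(m)>T$. Since $t$ is $1$-Lipschitz, $\mathrm{dist}(m,V_N)\ge T/2$. Finally, average over the seed and choose a sign vector for which this event has probability at least $3/4$. ∎

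Take $p=1$ and let $T$ be a large constant multiple of $\sqrt N$. Together with Corollary 1, this gives the exact order of the worst-case error.

**Corollary 2.** *For $N\ge1$,*

$$\frac c{\sqrt N}\le\inf\,\sup\ \frac{\mathbb E\,d(\text{output},m)}D\le\sqrt{\frac6N}.$$

*The infimum is over randomized geodesic algorithms with $N$ rounds and one ray per round. The supremum is over triples with $D>0$ in four-dimensional Hadamard manifolds. In particular, in this model the iteration (9) evaluates the mixed resolvent of (2) at the optimal worst-case order.*

*Remark 3.* In $B$ and in $M_\theta$, the three data points are not collinear. Their median and their circumcenter are therefore unique, and the proof of Lemma 1 shows that both equal $m$. So Theorems 3 and 4 also bound the distance to the median and to the center of the smallest enclosing ball.

## 6. Dependence on the Curvature

Let $0<\varepsilon\le1/4$, $\zeta\ge2$ and $p\ge1$. Consider triples with $D>0$ in four-dimensional Hadamard manifolds whose sectional curvatures are at least $-\zeta^2/D^2$. Let $\mathcal N(\varepsilon,\zeta,p)$ be the least number of rounds in which a geodesic algorithm with $p$ rays per round can achieve error at most $\varepsilon D$, with probability at least $1/2$, on every such instance.

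The second upper bound below combines Corollary 1 with a search in balls whose radius is the curvature scale. Optimization over such balls is a known device; see [16].

**Theorem 5.** *For all these parameters,*

$$\frac{c\,\min\{\varepsilon^{-2},(\zeta/\log\zeta)^{2/3}\}}{\log(2p)}\le\mathcal N(\varepsilon,\zeta,p)\le\lceil6\varepsilon^{-2}\rceil .$$

*If $p\ge(200/\varepsilon^2)^4$, then also*

$$\mathcal N(\varepsilon,\zeta,p)\le A\,\zeta^{2/3}\log(1/\varepsilon).$$

*Proof.* For the lower bound, put

$$T=c_1\min\{\varepsilon^{-1},(\zeta/\log\zeta)^{1/3}\},$$

where $c_1$ is a small absolute constant. Suppose first that $T\ge T_0$. The instances of Theorem 4 then satisfy

$$\varepsilon D<T/2,\qquad \sqrt2\,\kappa D\le AT^3\log T\le\zeta .$$

So they are admissible, and Theorem 4(ii) gives $\mathcal N\log(2p)>cT^2$. If $T<T_0$, it suffices, after decreasing $c$, to note that $\mathcal N\ge1$. This is shown by a Euclidean equilateral triangle.

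The first upper bound is Corollary 1. For the second, put

$$H=\zeta^{-1/3}D,\qquad\alpha=\tfrac13\zeta^{-2/3},\qquad h=\alpha\varepsilon^2H/16 .$$

By Corollary 1, $\lceil6\zeta^{2/3}\rceil$ rounds produce a point $x$ with $d(x,m)\le H$. Let $G$ be the closed ball of radius $2H$ about $x$. The function $\Phi$ is $4D$-Lipschitz on $G$, and $\Phi(x)-\Phi(m)\le4D^2$.

Start from $y=x$. Given $y\in G$, choose an $(h/2)$-net of the ball of radius $3\alpha H=D/\zeta$ in the tangent space at $y$. It can be chosen with at most

$$(1+12\alpha H/h)^4\le(200/\varepsilon^2)^4$$

points. By Rauch comparison, $\exp_y$ is $2$-Lipschitz on that ball. So the images of the net form an $h$-net of the ball of radius $D/\zeta$ about $y$. One round computes these images, and a second computes their distances to $x$ and to the data. Let $y^+$ minimize $\Phi$ among the images that lie in $G$.

The point $\bar y=(1-\alpha)y\oplus\alpha m$ satisfies $d(y,\bar y)\le3\alpha H$ and $d(x,\bar y)\le2H-\alpha H$. Some image is therefore within $h$ of $\bar y$, and this image lies in $G$. By convexity,

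$$\Phi(y^+)-\Phi(m)\le(1-\alpha)\big(\Phi(y)-\Phi(m)\big)+4Dh .$$

Since $4Dh/\alpha\le\varepsilon^2D^2/4$, after $\lceil\alpha^{-1}\log(16/\varepsilon^2)\rceil$ such steps we have $\Phi(y)-\Phi(m)\le\varepsilon^2D^2/2$. By (5), $d(y,m)\le\varepsilon D$. ∎

*Remark 4.* For $p=\lceil(200/\varepsilon^2)^4\rceil$, the bounds agree up to logarithmic factors, and both upper bounds use only finitely many geodesics per round. For sequential algorithms, Theorem 5 rules out any bound polynomial in $\log\zeta$ and $\log(1/\varepsilon)$. We have not determined the exponent of $\zeta$ when every individual geodesic is counted. It lies between $2/3$ and the value $1$ given by gradient descent.
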